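# DIMINISHING RETURNS FOR THE QUANTIZATION ERROR

Claude

*Autonomous unpublished manuscript*

Let $P$ be a probability measure on $\mathbb R^d$ with finite $r$th moment and let $\Delta_n=e_{n,r}(P)^r-e_{n+1,r}(P)^r$ be the $n$th decrement of its quantization error. We show that $\Delta_m\le\Gamma\Delta_n$ whenever $m\ge n$, where $\Gamma$ depends only on $r$ and the normed space. The best $\Gamma$ is at most polynomial in $d$ for each $l_p$-norm with $p<\infty$, and exponential in $d$ for the $l_\infty$-norm. Each $\Delta_n$ is determined, up to a constant factor, by the masses of $n+1$ cubes. For compactly supported $P$ we deduce bounds for the empirical decrements and, if the support is connected, the order of the smallest truncation level which leaves the error unchanged.

*AMS subject classifications.* Primary 60E15; secondary 62H30, 94A29.

*Key words and phrases.* Multidimensional quantization, $L_r$-error, min–max principle, truncation, empirical quantization error.

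## 1. Introduction

The size of a codebook, like the number of clusters in a data set, is often chosen by asking what one more center would buy. This makes sense only if a small gain at one level cannot be followed by a very large gain at a later level. We examine whether this is so.

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, let $0<r<\infty$ and let $P$ be a Borel probability measure with $\int\|x\|^r\,dP(x)<\infty$. With $d_\alpha(x)=\min_{a\in\alpha}\|x-a\|$, the $n$th quantization error $e_{n,r}(P)$ is given by

$$V_n(P)=e_{n,r}(P)^r=\inf\Big\{\int d_\alpha^r\,dP:\ \alpha\subset\mathbb R^d,\ 1\le|\alpha|\le n\Big\}.$$

We call $\Delta_n(P)=V_n(P)-V_{n+1}(P)$ the $n$th *decrement*.

Decrements are a tool in the work of Graf and Luschgy (2002) on the empirical quantization error. Extending a lemma of Hochbaum and Steele (1982), they prove $\Delta_n\le Cn^{-1-r/d}$ for compactly supported $P$, also when $d_\alpha$ is truncated at a level $c$. Their solution of the truncation problem rests on this bound. The true order of $\Delta_n$ has since been found for special classes of measures. See Graf, Luschgy and Pagès (2012) for absolutely continuous distributions and Zhu (2020) for Ahlfors–David regular measures. These results are asymptotic and their constants depend on $P$.

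We ask instead how one decrement compares with another when $P$ is arbitrary. On the line the decrements are nonincreasing; for finite data this is a known consequence of the Monge property [see Aggarwal, Schieber and Tokuyama (1994)]. In the Euclidean plane they are not. For $r=1$ and equal atoms at the vertices of an equilateral triangle of side 1, one has $3\Delta_1=\sqrt3-1<1=3\Delta_2$. We have not found the size of this defect discussed in the literature. Approximations of $V_n$ within a constant factor say little about it, because $\Delta_n$ is typically only of order $V_n/n$.

Our main result is that the defect is bounded:

$$\Delta_m(P)\le\Gamma\,\Delta_n(P)\qquad\text{for all }P\text{ and all }m\ge n,\tag{1.1}$$

with $\Gamma$ depending only on $r$ and the normed space. The reason is a min–max principle. Up to the factor $\Gamma$, the decrement $\Delta_n$ is the minimum over all $n$-point sets of the largest gain obtainable by adding one point. For fixed $r$, the best $\Gamma$ is at most polynomial in $d$ for each $l_p$-norm with $p<\infty$. It is at least linear in $d$ for the Euclidean norm with $r=2$. It is at most exponential in $d$ for every norm, and exponential for the $l_\infty$-norm.

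It follows that, for every $P$ and $n$,

$$\Delta_n(P)\asymp\sup\min_{0\le i\le n}s_i^r\,P(I_i),\tag{1.2}$$

where the supremum is over cubes $I_0,\dots,I_n$ with half sides $s_i$ whose threefold dilates are disjoint. Here $\asymp$ means that the ratio is bounded above and below, and in (1.2) the bounds do not depend on $P$ or $n$. Furthermore, $V_n\asymp n^{-\kappa}$ is equivalent to $\Delta_n\asymp n^{-1-\kappa}$. This gives the orders found in the papers cited above without any local regularity assumption.

Two applications concern compactly supported $P$. If the support is connected, we determine up to a constant factor the smallest level at which truncation does not change $e_{n,r}(P)$, for every $n\ge2$. For nonsingular $P$ with such a support, the sufficient condition of Graf and Luschgy (2002) for the level $O(n^{-1/d})$ turns out to be necessary. For the empirical measure $P_k$ of a sample of size $k$, we show that $\Delta_n(P_k)$ and $\Delta_n(P)$ agree up to a constant factor and a remainder of order $1/k$, simultaneously for all $n$.

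The degree of our polynomial bound is not optimized. The exact order of the best $\Gamma$ in the Euclidean case remains open.

The paper is organized as follows. Section 2 collects facts about the gain from one additional point. The min–max principle and (1.1) are proved in Section 3, and Section 4 treats the dependence on the dimension. Section 5 contains (1.2). Truncation and empirical decrements are the subjects of Sections 6 and 7.

## 2. Basic properties of the one-point gain

All probability measures are assumed to have a finite $r$th moment. Let $0<c\le\infty$ and put $u_\alpha=d_\alpha\wedge c$. Define $V_n^{(c)}$ and $\Delta_n^{(c)}$ as above with $u_\alpha$ in place of $d_\alpha$. The superscript is omitted if $c=\infty$. Closed balls are denoted by $B(x,s)$, and $W(a|\alpha)=\{x:\|x-a\|=d_\alpha(x)\}$ is the Voronoi region of $a\in\alpha$.

We use the following facts from Graf and Luschgy (2002), Proposition 2.2 and Lemma 2.3. If $|\operatorname{supp}(P)|\ge n$, then the infimum defining $V_n^{(c)}(P)$ is attained. Every minimizer has exactly $n$ points, and its Voronoi regions have positive probability. If moreover $\operatorname{supp}(P)$ lies in a compact set $A$, then all points of a minimizer are within distance $\operatorname{diam}(A)$ of $A$. Minimizers are called *$n$-optimal*. If $|\operatorname{supp}(P)|<n$, we take the support as the $n$-optimal set.

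For a Borel function $u\ge0$ let

$$G(u)=G_P(u)=\sup_{y\in\mathbb R^d}\int\big(u(x)^r-\|x-y\|^r\big)_+\,dP(x).$$

Thus $G(u_\alpha)$ is the most that can be gained by adding one point to $\alpha$. This quantity drives greedy quantization [see Luschgy and Pagès (2015)]. Clearly

$$G(u_\alpha)\le\Delta_n^{(c)}(P)\qquad\text{if }\alpha\text{ is }n\text{-optimal.}\tag{2.1}$$

The norm will enter through a single number, a relative of the covering parameter of Swanepoel (2005). Let $K$ be the least integer $\ge2$ such that the unit sphere can be covered by $K$ closed balls of radius $1-1/K$.

**LEMMA 2.1.** *For every norm, $K\le5^d$. For the $l_p$-norm with $1\le p<\infty$, $K\le3pd$.*

PROOF. By comparison of volumes, $5^d$ balls of radius $1/2$ cover the unit ball. If $\|x\|_p=1$, then $|x_i|\ge\tau=d^{-1/p}$ for some $i$, and $(|x_i|-\tau)^p\le|x_i|^p-1/d$. So the $2d$ balls with centers $\pm\tau e_i$ and radius $(1-1/d)^{1/p}\le1-1/(pd)$ cover the sphere. □

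We write $X\preceq Y$ if $X\le K^qY$ for some $q$ *depending only on $r$*. The letter $q$ always denotes such an exponent, not necessarily the same one. Since $K\ge2$, this notation absorbs all constants which depend only on $r$. Put

$$\varepsilon=\frac1{4K},\qquad w_t(\rho)=t(t+\rho)^{r-1}\quad(t>0,\ \rho\ge0).$$

The function $w_t(\rho)$ increases with $t$, and

$$(\rho+t)^r-\rho^r\le(1\vee r)\,w_t(\rho),\qquad w_{Lt}\le L^{1\vee r}w_t\quad(L\ge1).\tag{2.2}$$

**LEMMA 2.2.** *Let $u\ge0$ be a Borel function, $z\in\mathbb R^d$, $t>0$ and*

$$E=\{x:\ u(x)\ge t,\ u(x)\ge(1-\varepsilon)\|x-z\|\}.$$

*Then $\int_Ew_t(\|x-z\|)\,dP(x)\preceq G(u)$.*

PROOF. We may assume $z=0$. On $E\cap\{\|x\|<t/2\}$ we have $w_t(\|x\|)\preceq t^r\preceq u(x)^r-\|x\|^r$. So this part of the integral is $\preceq G(u)$.

Now let $s=2^jt$ with $j\ge-1$, and let $E_j=E\cap\{s\le\|x\|<2s\}$. Let $y_1,\dots,y_K$ be the centers of the balls in the definition of $K$. For $x\in E_j$ choose $i$ with $\|x/\|x\|-y_i\|\le1-1/K$. Then

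$$\|x-sy_i\|\le\|x\|-s/K\le(1-2\varepsilon)\|x\|,$$

and hence $s^r\preceq u(x)^r-\|x-sy_i\|^r$. Summation over $i$ gives $s^rP(E_j)\preceq G(u)$. Since $w_t(\|x\|)\preceq2^{-j}s^r$ on $E_j$, the lemma follows by summation over $j$. □

## 3. A min–max principle

A finite set $\beta$ is called *exchange-optimal* if $\int u_\beta^r\,dP$ cannot be lowered by replacing one point of $\beta$ with another point of $\mathbb R^d$. For $|\beta|\ge2$ let

$$R(\beta)=\min_{b\in\beta}\int\big(u_{\beta\setminus\{b\}}^r-u_\beta^r\big)\,dP$$

be the cost of the cheapest deletion.

The next proposition is the core of the paper. Sorting the points of one set by the number of points of another set which they attract is a device from the analysis of local search [Arya et al. (2004), Gupta and Tangwongsan (2008)]. Pairs of very close centers play a similar role in Fichtenberger et al. (2021). Those arguments compare total costs, whereas we have to control the cost of a single deletion.

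**PROPOSITION 3.1.** *Let $\beta$ be exchange-optimal and let $1\le|\alpha|<|\beta|$. Then*

$$G(u_\beta)\le R(\beta)\preceq G(u_\alpha).$$

PROOF. Write $R=R(\beta)$, $u=u_\alpha$, $v=u_\beta$ and $g=G(u)$. For $b\in\beta$ and $y\in\mathbb R^d$,

$$u^r_{(\beta\setminus\{b\})\cup\{y\}}\le u^r_{\beta\cup\{y\}}+u^r_{\beta\setminus\{b\}}-u_\beta^r.$$

Integration and exchange-optimality give $G(v)\le R$. This is the first inequality.

For the second one, let $\{A_b:b\in\beta\}$ be a Borel partition of $\mathbb R^d$ with $A_b\subset W(b|\beta)$. On $A_b$ put $v'=u_{\beta\setminus\{b\}}$ and $f=v'^{\,r}-v^r$. Then $f\ge0$, $f$ vanishes outside $\Omega=\{d_\beta<c\}$, and

$$R\le\int_{A_b\cap\Omega}f\,dP\qquad\text{for every }b\in\beta.\tag{3.1}$$

Let $\ell_b=u_{\beta\setminus\{b\}}(b)>0$. For $x\in A_b\cap\Omega$ we have $v(x)=\|x-b\|\le v'(x)$ and $|v'(x)-\ell_b|\le\|x-b\|$. Therefore, by (2.2),

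$$v'(x)\ge\|x-b\|\vee\frac{\ell_b}2,\qquad f(x)\preceq w_{\ell_b}(\|x-b\|).\tag{3.2}$$

Let $\pi:\mathbb R^d\to\alpha$ be a Borel nearest point map. We split $A_b\cap\Omega$ into the set $O_b$ where $\pi(x)\in A_b$ and the remainder $F_b$. For $a\in\alpha$ let $t_a=v(a)$. A point $a\in\alpha\cap A_b$ is called *displaced* if $t_a>\varepsilon\ell_b/2$. Finally, let

$$H=\{x\in\Omega:\ u(x)\ge(1-\varepsilon)v'(x)\}.$$

*Step 1.* On $A_b\cap H$, (3.2) gives $u(x)\ge\ell_b/4$ and $u(x)\ge(1-\varepsilon)\|x-b\|$. By Lemma 2.2 with $z=b$ and $t=\ell_b/4$,

$$\int_{A_b\cap H}f\,dP\preceq g\qquad\text{for every }b\in\beta.\tag{3.3}$$

*Step 2.* For $a\in\alpha\cap A_b$ let

$$S_a=\{x\in\Omega\setminus H:\ \pi(x)=a,\ x\notin A_b\}.$$

These sets form a partition of $\bigcup_{b\in\beta}(F_b\setminus H)$. We show that $S_a$ is empty unless $a$ is displaced, and that

$$\int_{S_a}f\,dP\le C_1\eta R+K^{q_1}\eta^{-(1\vee r)}g\qquad\text{for }0<\eta\le1/4,\tag{3.4}$$

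where $C_1\ge1$ and $q_1$ depend only on $r$.

Let $x\in S_a$. Since $x\notin A_b$, we have $v'(x)\le\|x-b\|\wedge c$ and $\|x-b\|\ge\ell_b/2$. If $a$ were not displaced, then $\|a-b\|=t_a\le\varepsilon\|x-b\|$. This would give $\|x-a\|\ge(1-\varepsilon)\|x-b\|$ and thus $x\in H$, a contradiction.

So let $a$ be displaced. Since $x\notin H$, we have $u(x)<c$, and hence $\rho:=\|x-a\|=u(x)$. Moreover,

$$t_a-\rho\le v(x)\le v'(x)\le t_a+\rho.$$

From $\rho<(1-\varepsilon)v'(x)$ it follows that $\rho<t_a/\varepsilon$.

If $\rho\le\eta t_a$, then

$$f(x)\le\big((1+\eta)^r-(1-\eta)^r\big)t_a^r\le C_1\eta\,\big(v(x)^r-\|x-a\|^r\big),$$

because $v(x)\ge3t_a/4$ and $\rho\le t_a/4$. This part of $S_a$ contributes at most $C_1\eta\,G(v)\le C_1\eta R$.

If $\eta t_a<\rho<t_a/\varepsilon$, then

$$f(x)\le(t_a+\rho)^r\le(1+1/\varepsilon)\,w_{t_a}(\rho)\le(1+1/\varepsilon)\,\eta^{-(1\vee r)}w_{\eta t_a}(\rho).$$

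Lemma 2.2 with $z=a$ and $t=\eta t_a$ applies to this part of $S_a$. This proves (3.4).

*Step 3.* Let $\beta^*$ be the set of all $b\in\beta$ such that $\alpha\cap A_b$ is empty or consists of a single point which is displaced. We claim that

$$R\preceq g+\int_{F_b}f\,dP\qquad\text{for }b\in\beta^*.\tag{3.5}$$

If $\alpha\cap A_b$ is empty, then so is $O_b$, and (3.5) follows from (3.1).

Let $\alpha\cap A_b=\{a\}$ with $a$ displaced. After replacing $b$ with $a$, the truncated distance to the set is at most $u$ on $O_b$, at most $v'$ on $F_b$, and at most $v$ elsewhere. By exchange-optimality,

$$0\le\int_{O_b}(u^r-v^r)\,dP+\int_{F_b}f\,dP.$$

Since $v(x)=\|x-b\|$ on $O_b$, we have $\int_{O_b}(u^r-v^r)_+\,dP\le g$. Hence

$$\int_{O_b}(v^r-u^r)_+\,dP\le g+\int_{F_b}f\,dP.\tag{3.6}$$

On $O_b$ we have $u+v\ge t_a$. Also $f\preceq w_{t_a/4}(v)$ there, by (3.2), (2.2) and $\ell_b<2t_a/\varepsilon$.

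Let $E$ be the part of $O_b$ where $u\ge t_a/4$ and $u\ge(1-\varepsilon)v$. By Lemma 2.2 with $z=b$, $\int_Ef\,dP\preceq g$.

On $O_b\setminus E$ we have $u<(1-\varepsilon)v$, since $u<t_a/4$ implies $v>3u$. Consequently $v>t_a/2$ there, and

$$f\preceq w_{t_a/4}(v)\le(2v)^r\preceq v^r-u^r.$$

With (3.6) we obtain $\int_{O_b}f\,dP\preceq g+\int_{F_b}f\,dP$. Now (3.5) follows from (3.1).

*Step 4.* Suppose that $n_0$ of the cells $A_b$ contain no point of $\alpha$, and that $n_2$ points of $\alpha$ lie in cells containing at least two of them. Since $|\alpha|<|\beta|$, we have $n_0>n_2/2$. So $\beta^*$ is nonempty, and there are at most $2|\beta^*|$ displaced points.

By (3.3) and (3.5), there is $q_2\ge0$, depending only on $r$, such that

$$R\le K^{q_2}\Big(g+\int_{F_b\setminus H}f\,dP\Big)\qquad\text{for }b\in\beta^*.$$

Averaging over $\beta^*$ and using Step 2, we get

$$R\le K^{q_2}\big(g+2C_1\eta R+2K^{q_1}\eta^{-(1\vee r)}g\big).$$

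The choice $\eta=1/(4C_1K^{q_2})$ yields $R\preceq g$. □

Define

$$g_n^{(c)}(P)=\inf\{G_P(d_\alpha\wedge c):\ 1\le|\alpha|\le n\}.$$

**THEOREM 3.2.** *There exists $q$, depending only on $r$, such that for every norm, every $P$, every $n\ge1$ and every $0<c\le\infty$,*

$$g_n^{(c)}(P)\le\Delta_n^{(c)}(P)\le K^q\,g_n^{(c)}(P).$$

PROOF. The first inequality is (2.1). If $|\operatorname{supp}(P)|\le n$, then $\Delta_n^{(c)}(P)=0$. Otherwise let $\beta$ be $(n+1)$-optimal. Then $|\beta|=n+1$, the set $\beta$ is exchange-optimal, and $\Delta_n^{(c)}(P)\le R(\beta)$. Apply Proposition 3.1. □

The quantity $g_n^{(c)}(P)$ is decreasing in $n$ and increasing in $c$ and in the measure. The decrements therefore inherit these properties up to a constant. Put $\Gamma=K^q$.

**COROLLARY 3.3.** *Let $m\ge n$ and $c\le c'$, and let $P,Q$ be probability measures with $P\le LQ$. Then*

$$\Delta_m^{(c)}(P)\le\Gamma L\,\Delta_n^{(c')}(Q).$$

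*In particular,* (1.1) *holds.*

**COROLLARY 3.4.** (a) *Let $\kappa>0$. Then $V_n(P)\asymp n^{-\kappa}$ if and only if $\Delta_n(P)\asymp n^{-1-\kappa}$.*

(b) *Suppose that $n^{\kappa}V_n(P)\to Z\in[0,\infty)$ for some $\kappa>0$. Then*

$$\Gamma^{-1}\kappa Z\le\liminf_{n\to\infty}n^{1+\kappa}\Delta_n(P)\le\limsup_{n\to\infty}n^{1+\kappa}\Delta_n(P)\le\Gamma\kappa Z.$$

PROOF. By (1.1),

$$\frac{V_n-V_{n+m}}{\Gamma m}\le\Delta_n\quad(m\ge1),\qquad\Delta_n\le\Gamma\,\frac{V_{n-m}-V_n}{m}\quad(1\le m<n).\tag{3.7}$$

If $V_n\asymp n^{-\kappa}$, take $m$ to be a large multiple of $n$ in the first inequality and $m=\lfloor n/2\rfloor$ in the second. The converse in (a) follows by summation, since $V_n\to0$. For (b) take $m=\lfloor\theta n\rfloor$, let $n\to\infty$ and then let $\theta\to0$. □

REMARK. (a) By Zador's theorem [see Graf and Luschgy (2002), Theorem 2.7], part (b) applies with $\kappa=r/d$ whenever $P$ has a finite moment of some order greater than $r$. Here $Z>0$ if $P$ is nonsingular, that is, if its absolutely continuous part does not vanish. Part (a) applies to Ahlfors–David regular measures. It also applies to self-similar measures under the open set condition, for which the order of $V_n$ is given by Graf and Luschgy (2001).

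(b) Proposition 3.1 does not require global optimality. For every exchange-optimal set $\beta$ with $n+1$ points it gives $\Gamma^{-1}\Delta_{n+1}^{(c)}\le R(\beta)\le\Gamma\Delta_n^{(c)}$. So a local optimum carries information on the decrements of the global optimum.

## 4. Dependence on the dimension

From now on $c=\infty$, unless a superscript indicates otherwise. Let $\Gamma^*$ be the smallest constant for which (1.1) holds, given $r$ and the normed space.

**THEOREM 4.1.** (a) *There exists $q$, depending only on $r$, such that $\Gamma^*\le5^{qd}$ for every norm, and $\Gamma^*\le(3pd)^q$ for the $l_p$-norm, $1\le p<\infty$.*

(b) *For the Euclidean norm, $r=2$ and $d\ge6$, we have $\Gamma^*\ge(d-5)/48$.*

(c) *For the $l_\infty$-norm and every $r>0$, we have $\Gamma^*\ge e^{d/100}$ for all sufficiently large $d$.*

PROOF. Part (a) follows from Corollary 3.3 and Lemma 2.1.

The examples for (b) and (c) are indexed by a grid with $n$ rows and $n+2$ columns. It has $N=n(n+2)$ positions. Clustering by columns will be slightly cheaper than clustering by rows, but it needs two more centers. Rows and columns are both called *lines*. We use the following observation.

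(∗) If at most $n+1$ lines are chosen, repetitions allowed, and $h\ge2$ of them are columns, then at least $(h-1)(n+2-h)\ge n$ positions lie on none of them.

Ratios of decrements do not depend on the total mass, so we do not normalize the measures.

(b) Let $n=\lfloor d/2\rfloor-1$ and $\theta=1/(12(n+2))$. Put unit mass at each of the points

$$x_{ij}=(\sqrt{1-\theta}\,e_i,\ e_j)\in\mathbb R^n\times\mathbb R^{n+2}\subset\mathbb R^d.$$

A cell $S$ of a partition of these points has cost $(2|S|)^{-1}\sum_{x,y\in S}\|x-y\|^2$. This equals

$$|S|-1-\theta\,\frac{p(S)}{|S|}+(1-\theta)\frac{p'(S)}{|S|},$$

where $p(S)$ counts the ordered pairs of distinct points of $S$ in a common column, and $p'(S)$ counts those on no common line. Partitioning by rows and by columns gives

$$V_n\le N-n,\qquad V_{n+2}\le(1-\theta)(N-n-2).$$

Consider a partition into at most $n+1$ nonempty cells. Put $T=\sum p(S)/|S|\le N$ and $T'=\sum p'(S)/|S|$. The cost is at least $N-n-1-\theta T+(1-\theta)T'$.

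For each cell $S$ choose a line containing the largest number $l$ of its points, and call its other points *stray*. A stray point shares a line with at most one of those $l$ points, and with at most $2l-2$ other points of $S$ altogether. The number of points of $S$ with which it shares no line is therefore at least

$$(l-1)\vee(|S|-2l+1)\ge(|S|-1)/3\ge|S|/6.$$

So there are at most $6T'$ stray points.

If two or more of the chosen lines are columns, then $T'\ge n/6$ by (∗), and $(1-\theta)T'\ge\theta N\ge\theta T$.

Otherwise at most one cell has a column as its line, and it contributes at most $n$ to $T$. In the other cells, every pair counted by $p(S)$ contains a stray point. Hence $T\le n+12T'$ and $-\theta T+(1-\theta)T'\ge-1$.

In both cases the cost is at least $N-n-2$. Thus $\Delta_n\le2$ and $\Delta_{n+1}\ge\theta(N-n-2)=(n-1)/12$. This proves (b).

(c) Let $L=\lfloor d/2\rfloor$ and $n=\lfloor e^{d/70}\rfloor$, with $d$ large. There are vectors $\xi_1,\dots,\xi_n$ and $\zeta_1,\dots,\zeta_{n+2}$ in $\{-1,1\}^L$ with the following property: for all $i\ne i'$ and $j\ne j'$, the vectors $\xi_i-\xi_{i'}$ and $\zeta_j-\zeta_{j'}$ have the same nonzero entry in some coordinate. Indeed, independent random signs fail with probability at most $(n+2)^4(7/8)^L<1$. In particular, the $\xi_i$ are distinct and so are the $\zeta_j$.

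Let $\gamma=1\wedge((3/2)^r-1)$ and define $\theta$ by $(1-\theta)^r=1-\gamma/(n+2)$. For large $d$ we have $\theta\le1/2$. Put mass $1/(n+2)$ at each of the points

$$x_{ijm}=\big((1-\theta)\xi_i+\zeta_j,\ (1-\theta)\zeta_m\big)\in\mathbb R^{2L}\subset\mathbb R^d,\qquad1\le m\le n+2.$$

Each position $(i,j)$ then carries mass 1. The $n$ centers $((1-\theta)\xi_i,0)$ and the $n+2$ centers $(\zeta_j,0)$ show that

$$V_n\le N,\qquad V_{n+2}\le(1-\theta)^rN=N-\gamma n.$$

Two distinct points have distance at least $2(1-\theta)$. The distance is at least 2 if their columns differ, and at least 3 if they share no line. Consequently, for any center:

- the points at distance less than $3/2$ lie on one line, which we assign to the center;
- the points at distance less than 1 lie in one column;
- at most one point is at distance less than $1-\theta$.

Take any $n+1$ centers. The points at distance less than $1-\theta$ from one of them have total mass at most 1.

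If two or more of the assigned lines are columns, then by (∗) a mass of at least $n$ is at distance at least $3/2$ from all centers. The cost is then at least $(N-\gamma n)-1+\gamma n=N-1$.

Otherwise the points at distance less than 1 from some center have mass at most $2n+1$. The cost is then at least $N-1-\gamma(2n+1)/(n+2)\ge N-3$.

Thus $\Delta_n\le3$ and $\Delta_{n+1}\ge\gamma n-3$. This proves (c). □

## 5. Masses of cubes

In this section $C$ denotes constants which depend only on $d$, $r$ and the norm. Let $|J|$ be the side length of a half-open dyadic cube $J$. We call $J$ *free of* $\alpha$ if $d_\alpha\ge|J|$ on $J$, and put

$$M_P(\alpha)=\sup\{|J|^rP(J):\ J\text{ dyadic and free of }\alpha\}.$$

**LEMMA 5.1.** *For every finite nonempty $\alpha$ we have $C^{-1}M_P(\alpha)\le G_P(d_\alpha)\le CM_P(\alpha)$.*

PROOF. A free cube $J$ is covered by $C$ balls of radius $|J|/2$. Adding the center of such a ball $B$ gains at least $(1-2^{-r})|J|^rP(J\cap B)$. This gives the first inequality.

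For the second, fix $y$ with $\ell=d_\alpha(y)>0$. If $d_\alpha(x)>\|x-y\|$, then $d_\alpha(x)\ge\ell/2$. So $x$ lies in one of the sets

$$T_j=\{x:\ \rho\le d_\alpha(x)<2\rho,\ \|x-y\|<d_\alpha(x)\},\qquad\rho=2^j\ell,\ j\ge-1.$$

Consider the largest dyadic cubes whose side and diameter are both at most $\rho/2$. At most $C$ of them meet $T_j$, and these are free of $\alpha$. Hence $\rho^rP(T_j)\le CM_P(\alpha)$. On $T_j$ we have $\rho\le\ell+\|x-y\|\le4\rho$, so that by (2.2),

$$d_\alpha(x)^r-\|x-y\|^r\le(1\vee r)\,w_\ell(\|x-y\|)\le C2^{-j}\rho^r.$$

Now sum over $j$. □

Let $I(x,s)=x+[-s,s]^d$ and

$$m_n(P)=\sup\Big\{\min_{0\le i\le n}s_i^rP(I(x_i,s_i)):\ I(x_0,3s_0),\dots,I(x_n,3s_n)\text{ pairwise disjoint}\Big\}.$$

Products of mass and a power of the side length also govern the upper quantization dimension [Kesseböhmer, Niemann and Zhu (2023)]. The following result concerns each single decrement. The selection of cubes in its proof is of Vitali type; compare Mettu and Plaxton (2003).

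**THEOREM 5.2.** *For every $P$ and every $n\ge1$,*

$$C^{-1}m_n(P)\le\Delta_n(P)\le C\,m_n(P).$$

PROOF. By Theorem 3.2 it suffices to compare $m_n$ with $g_n$. Choose $L$ with $L^{-1}\|x\|_{l_\infty}\le\|x\|\le L\|x\|_{l_\infty}$ for all $x$.

Let $|\alpha|\le n$ and take $n+1$ cubes as in the definition of $m_n$. Some $I(x_i,3s_i)$ contains no point of $\alpha$. Then $d_\alpha\ge2s_i/L$ on $I(x_i,s_i)$. Covering this cube by $C$ balls of radius $s_i/L$, we get $s_i^rP(I(x_i,s_i))\le CG(d_\alpha)$. Hence $m_n\le Cg_n$.

Conversely, let $\mu>m_n$. Call $I(x,s)$ *heavy* if $s^rP(I(x,s))\ge\mu$. Heavy cubes exist, and they satisfy $s\ge\mu^{1/r}$. We select heavy cubes $I(x_i,s_i)$ successively. At each step the admissible cubes are the heavy ones whose threefold dilates miss the threefold dilates of the cubes already selected. Among them we take one whose half side is at most twice the infimum. Since $\mu>m_n$, the process stops after at most $n$ steps. Let $\alpha$ be the set of selected centers.

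If $I(x,s)$ is heavy, there is a first $i$ for which $I(x,3s)$ meets $I(x_i,3s_i)$. Then $s_i\le2s$, and so $d_\alpha(x)\le9Ls$. Therefore, if $J$ is free of $\alpha$, none of the cubes $I(x,|J|/(10L))$ with $x\in J$ is heavy. Since $C$ of them cover $J$, we obtain $M_P(\alpha)\le C\mu$. Lemma 5.1 gives $g_n\le C\mu$. □

## 6. Truncation

Let $A=\operatorname{supp}(P)$ be compact and let

$$c_n(P)=\inf\{c>0:\ V_n^{(c)}(P)=V_n(P)\}.$$

Graf and Luschgy (2002), Proposition 3.3, show that $c_n(P)=O(n^{-1/d})$ provided that

$$\inf_{x\in A}P(B(x,s))\ge C_0s^d\qquad\text{for some }C_0>0\text{ and all small }s.\tag{6.1}$$

For general $P$ put

$$\psi(s)=s^r\inf_{x\in A}P(B(x,s)),\qquad s_n(P)=\inf\{s>0:\ \psi(s)\ge\Delta_n(P)\}.$$

By compactness $\psi(s)>0$ for $s>0$. Also $\psi(Ls)\ge L^r\psi(s)$ for $L\ge1$.

**THEOREM 6.1.** *Suppose that $A$ is compact. There exists $q$, depending only on $r$, such that the following holds.*

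(a) *$c_n(P)\le K^qs_n(P)$ for all $n\ge1$.*

(b) *If $A$ is connected and has more than one point, then $c_n(P)\ge K^{-q}s_n(P)$ for all $n\ge2$.*

PROOF. (a) Let $s>s_n(P)$ and $c=4Ls$ with $L\ge1$. Let $\alpha$ be $n$-optimal for the truncated problem. By (2.1) and Corollary 3.3,

$$G(d_\alpha\wedge c)\le\Delta_n^{(c)}(P)\le\Gamma\Delta_n(P)\le\Gamma\psi(s).$$

Suppose that $d_\alpha(x)>c$ for some $x\in A$. Then $d_\alpha\wedge c\ge3c/4$ on $B(x,c/4)$, and adding $x$ gains at least

$$(3^r-1)\psi(c/4)\ge(3^r-1)L^r\psi(s).$$

This is impossible for a suitable $L\preceq1$. For this $L$ we have $d_\alpha\le c$ on $A$, and hence $V_n^{(c)}(P)=\int d_\alpha^r\,dP\ge V_n(P)$. The reverse inequality always holds.

(b) Suppose that $V_n^{(c)}(P)=V_n(P)$, and let $\alpha$ be $n$-optimal for the untruncated problem. Then $\int(d_\alpha\wedge c)^r\,dP\ge\int d_\alpha^r\,dP$, so $d_\alpha\le c$ on $A$.

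Let $x\in A$ and choose $a\in\alpha$ with $x\in W(a|\alpha)$. All $n\ge2$ Voronoi regions are closed and meet $A$. Since $A$ is connected, $W(a|\alpha)$ shares a point of $A$ with another region $W(a'|\alpha)$. Thus $\|a-a'\|\le2c$. The set $A\cap W(a|\alpha)$ is therefore contained in $B(a',3c)\cap B(x,2c)$. Deleting $a$ gives

$$\Delta_{n-1}(P)\le(3c)^rP(B(x,2c)).$$

As $x\in A$ was arbitrary, (1.1) yields $\Delta_n(P)\le\Gamma(3/2)^r\psi(2c)\le\psi(2Lc)$ for a suitable $L\preceq1$. Hence $s_n(P)\le2Lc$. □

**COROLLARY 6.2.** *Let $P$ be nonsingular with compact connected support. Then $c_n(P)=O(n^{-1/d})$ if and only if* (6.1) *holds.*

PROOF. By Corollary 3.4, $\Delta_n(P)\asymp n^{-1-r/d}$. Since $\psi$ is increasing, $s_n(P)=O(n^{-1/d})$ is equivalent to $\liminf_{s\to0}\psi(s)/s^{d+r}>0$. This is (6.1). □

REMARK. Singular measures and vanishing densities are covered as well. Suppose that $A$ is compact and connected, $V_n(P)\asymp n^{-r/\sigma}$, and $\inf_{x\in A}P(B(x,s))\asymp s^\gamma$ as $s\to0$. Then Theorem 6.1 gives

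$$c_n(P)\asymp n^{-(1+r/\sigma)/(r+\gamma)}.$$

## 7. Empirical decrements

Let $A=\operatorname{supp}(P)$ be compact with diameter $D>0$. Let $P_k$ be the empirical measure of $k$ independent observations on $P$. The bounds of Graf and Luschgy (2002), Theorem 4.2, for $\sup_n|V_n(P_k)-V_n(P)|$ are never of smaller order than $k^{-1/2}$. If a constant factor is allowed, the decrements admit a much smaller remainder.

**THEOREM 7.1.** *There is a constant $C$, depending only on $d$, $r$ and the norm, with the following property. For every $k\ge1$ and $t>0$, with probability at least $1-e^{-t}$,*

$$\Delta_n(P_k)\le C\Big(\Delta_n(P)+\frac{D^r(1+t)}k\Big)\quad\text{and}\quad\Delta_n(P)\le C\Big(\Delta_n(P_k)+\frac{D^r(1+t)}k\Big)$$

*hold simultaneously for all $n\ge1$.*

PROOF. For a Borel set $J$ we have $Ee^{kP_k(J)}\le e^{2kP(J)}$ and $Ee^{-kP_k(J)}\le e^{-kP(J)/2}$. So the inequalities

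$$P_k(J)\le2P(J)+2\tau/k,\qquad P(J)\le2P_k(J)+2\tau/k\tag{7.1}$$

both hold outside an event of probability at most $2e^{-\tau}$.

For $j\ge0$, at most $C2^{jd}$ dyadic cubes with side in $(2^{-j}D,2^{1-j}D]$ meet $A$. Apply (7.1) to these cubes with $\tau=t+C'(1+j)$, where $C'$ is large enough to make the total probability of failure at most $e^{-t}$. For all of them, $|J|^r\tau\le CD^r(1+t)$.

Let $\alpha$ be $n$-optimal for $P$ or for $P_k$. Then $d_\alpha\le2D$ on $A$, so every cube which is free of $\alpha$ and meets $A$ has side at most $2D$. Outside the exceptional event it follows that

$$M_{P_k}(\alpha)\le2M_P(\alpha)+CD^r(1+t)/k,$$

and the same holds with $P$ and $P_k$ interchanged.

Take $\alpha$ optimal for $P$. Theorem 3.2 and Lemma 5.1 give $\Delta_n(P_k)\le CM_{P_k}(\alpha)$. Lemma 5.1 and (2.1) give $M_P(\alpha)\le C\Delta_n(P)$. This proves the first inequality. For the second one take $\alpha$ optimal for $P_k$. □

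The order $1/k$ cannot be improved uniformly in $P$. If $k\ge2$ and $P$ has two atoms at distance $D$, one of mass $1/k$, then $\Delta_1(P)\asymp D^r/k$, whereas $\Delta_1(P_k)=0$ with probability at least $1/4$.

Under a dimension assumption the remainder can be dropped altogether, for $n$ up to a multiple of $k$.

**THEOREM 7.2.** *Suppose there are $\sigma,a_1,a_2>0$ such that, for every $n\ge1$, $V_n(P)\ge a_1n^{-r/\sigma}$ and $A$ can be covered by $n$ balls of radius $a_2n^{-1/\sigma}$. Then there are $b,C>0$, independent of $k$, such that with probability at least $1-e^{-bk}$,*

$$C^{-1}n^{-1-r/\sigma}\le\Delta_n(P_k)\le Cn^{-1-r/\sigma}\qquad\text{for all }1\le n\le bk.$$

PROOF. Every probability measure $Q$ on $A$ satisfies $V_n(Q)\le a_2^rn^{-r/\sigma}$. So the upper bound follows from (3.7). Moreover, $\Delta_n(P)\asymp n^{-1-r/\sigma}$ by Corollary 3.4.

By Theorem 5.2, there are $3n+1$ cubes $I_i$ with half sides $s_i$ and disjoint threefold dilates such that $s_i^rP(I_i)\ge a_3n^{-1-r/\sigma}$, where $a_3>0$ does not depend on $n$. All these cubes meet $A$. For large $a_4$, at most $n$ of them have $s_i>a_4n^{-1/\sigma}$. Otherwise $A$ would contain $n+1$ points at mutual distances greater than $2a_2n^{-1/\sigma}$. Thus $2n+1$ of the cubes satisfy $P(I_i)\ge a_5/n$ with $a_5=a_3a_4^{-r}$.

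Suppose that $n+1$ of these $2n+1$ cubes have $P_k(I_i)<P(I_i)/2$. Their union $U$ then satisfies $P(U)\ge a_5$ and $P_k(U)<P(U)/2$. By the Chernoff bound and a union bound over subfamilies, this has probability at most $2^{2n+1}e^{-a_5k/8}$.

Outside this event at least $n+1$ of the cubes have $P_k(I_i)\ge P(I_i)/2$. Hence $m_n(P_k)\ge\frac12a_3n^{-1-r/\sigma}$, and Theorem 5.2 gives the lower bound. For small $b$, the exceptional probabilities for $1\le n\le bk$ add up to at most $e^{-bk}$. □

REMARK. The assumptions hold with $\sigma=d$ for every nonsingular $P$ with compact support. They also hold for every Ahlfors–David regular measure of dimension $\sigma$ [see Graf and Luschgy (2000), Section 12]. The range of $n$ is optimal up to the value of $b$, since $\Delta_n(P_k)=0$ for $n\ge k$.
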